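# Limits to Reductions of Approximate Linear Programs for Network Revenue Management

Claude

*Autonomous unpublished manuscript*

Under independent demand, the affine and the separable piecewise linear approximate linear programs (ALPs) for network revenue management reduce to compact linear programs. We ask how much further they can be reduced. With \(\tau\) periods, \(n\) products, unit capacities and at most two legs per itinerary, the known reductions need at most \(3\tau n\) inequalities. We give hub-and-spoke instances with stationary demand on which \((1-o(1))\tau n\) inequalities are necessary. The bound is unconditional and covers every exact linear programming formulation in which the fares enter only the objective, and do so linearly. With time-varying demand, \(n\tau^{1-\gamma}\) inequalities are necessary in the worst case, for every fixed \(\gamma>0\), all large \(\tau\) and all \(n\ge\tau^\gamma\). We also show that, with unrestricted capacities and time-varying demand, the reduced piecewise linear program is as general as linear programming itself. On two legs with five products, its set of optimal acceptance probabilities can be any polytope, up to affine isomorphism.

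## 1. Introduction

The dynamic program for network revenue management (RM) has one state for each vector of remaining capacities, and is too large to solve on realistic networks. Adelman (2007) restricts the value function in its linear programming formulation to be affine. The resulting approximate linear program (ALP) yields an upper bound on revenue and a set of bid prices. A separable piecewise linear restriction yields a tighter bound. Both ALPs have exponentially many constraints.

Under independent demand, the exponential size can be avoided. Tong and Topaloglu (2014) reduce the affine ALP to a compact program. Kunnumkal and Talluri (2016) prove that the piecewise linear ALP has the same value as the Lagrangian relaxation of Topaloglu (2009). Vossen and Zhang (2015a) obtain compact reductions of both ALPs from a single Dantzig-Wolfe argument.

The reduced programs are still much larger than the deterministic linear program, because they repeat every product in every period. It is natural to hope that this repetition can be removed too. Indeed, Vossen and Zhang (2015b) solve the reduced affine program much faster by aggregating periods and splitting them only as needed. One may also hope that the reduced piecewise linear program, which couples single-leg dynamic programs, has a simple solution on small networks.

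We know of no earlier result that limits either hope. The closest one is due to Kunnumkal and Talluri (2019), who prove that the affine ALP is NP-hard under multinomial logit choice. An argument of that kind is unavailable under independent demand, where both ALPs can be solved in polynomial time.

We first show that the known reductions have the right size. Consider any linear program that returns the ALP bound for all fare vectors, with the fares entering linearly and only in the objective. Its constraints may depend on the network, the capacities and the demand in any way, and we count only its inequalities. On a hub-and-spoke network with unit capacities and stationary demand, it must have \((1-o(1))\tau n\) inequalities when \(\tau\to\infty\) and \(n/\tau^2\to\infty\) (Proposition 1). On these instances, both known reductions are within a factor \(3+o(1)\) of the smallest possible. With time-varying demand, the order \(\tau n\) remains necessary for horizons up to a constant fraction of \(n\) (Proposition 2). For horizons polynomial in \(n\), we lose only a factor \(\tau^{o(1)}\) (Proposition 3).

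A method that inspects the fares first escapes these bounds, so we also study a single fare vector. Every polytope is affinely isomorphic to the set of optimal acceptance probabilities of the reduced piecewise linear program on a network with two legs and five products (Proposition 4). Demand varies over time, and the horizon and capacities are linear in the number of nonzeros describing the polytope. Solving the approximation exactly on two legs is therefore as hard as general linear programming, although the dynamic program that it approximates is solved there by a plain recursion. The same holds on every network with two distinct itineraries that share a leg.

The size bounds use the factorization theorem of Yannakakis (1991) and fooling sets (see Fiorini et al. 2013). Proposition 3 also uses polytopes constructed by Kwan et al. (2022). Proposition 4 is in the spirit of the universality theorems for two-commodity flow (Itai 1978), three-way transportation (De Loera and Onn 2006) and the local marginal polytope (Průša and Werner 2015). In those theorems the underlying graph or table grows with the input. Here the network is fixed, and the linear system is stored in the inventory distributions.

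Section 2 sets up the programs and defines the size of a reduction. Sections 3 and 4 prove the size bounds under stationary and time-varying demand. Section 5 treats the two-leg network, and Section 6 discusses what remains open.

## 2. Model Formulation and Preliminaries

There are \(m\) legs, \(n\) products and \(\tau\) periods. Leg \(i\) has capacity \(c_i\). Product \(j\) has fare \(f_j\ge0\) and uses one seat on each leg of its itinerary \(A_j\). In period \(t\), product \(j\) is requested with probability \(\lambda_{t,j}\), where \(\sum_j\lambda_{t,j}\le1\). A product is *local* if it uses one leg. An *instance* consists of all these data except the fares.

### 2.1. The Reduced Programs

Let \(q_{t,j}\) denote the probability that product \(j\) is open in period \(t\). The affine ALP has the same value as

\[
\begin{aligned}
\text{(D2)}\quad \max\ &\sum_{t,j}\lambda_{t,j}f_jq_{t,j}\\
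&r_{1,i}=c_i,\qquad r_{t+1,i}=r_{t,i}-\sum_{j:\,i\in A_j}\lambda_{t,j}q_{t,j},\\
&0\le q_{t,j}\le1,\qquad q_{t,j}\le r_{t,i}\quad(i\in A_j).
\end{aligned}
\]

The separable piecewise linear ALP has the same value as

\[
\begin{aligned}
\text{(D-R)}\quad \max\ &\sum_{t,j}\lambda_{t,j}f_jq_{t,j}\\
&y_{1,i,k}=1,\qquad y_{t+1,i,k}=y_{t,i,k}-\sum_{j:\,i\in A_j}\lambda_{t,j}(z_{t,i,j,k}-z_{t,i,j,k+1}),\\
&y_{t,i,k+1}\le y_{t,i,k},\\
&z_{t,i,j,k+1}\le z_{t,i,j,k}\le y_{t,i,k},\qquad z_{t,i,j,1}=q_{t,j}\quad(i\in A_j).
\end{aligned}
\]

Here \(1\le t\le\tau\) and \(1\le k\le c_i\), and \(y\) and \(z\) are zero for \(k>c_i\). Both equivalences are proved in Vossen and Zhang (2015a).

With unit capacities the two programs coincide, and \(q\le1\) is redundant. If itineraries also have at most two legs, at most \(3\tau n\) inequalities remain.

### 2.2. The Size of a Reduction

Fix an instance and one of the two ALPs, and let \(Z(f)\) be its value. A *reduction* is a polyhedron \(\Pi\), together with a linear map \(\sigma\) into \(\mathbb R^n\), such that
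\[
Z(f)=\max_{w\in\Pi}f\cdot\sigma(w)\qquad\text{for all }f\ge0.
\]
Its *size* is the number of inequalities describing \(\Pi\). Variables and equations are not counted.

Both (D2) and (D-R) are reductions. The definition also covers minimization programs whose right-hand side is linear in the fares, such as the ALPs in value function form. The dual of such a program has one sign constraint for each of its inequalities.

The *sales polytope* \(\mathcal S\) consists of the vectors \(s\) with \(0\le s_j\le\sum_t\lambda_{t,j}q_{t,j}\) for some feasible \(q\) and all \(j\). With unit capacities, lowering \(q\) preserves feasibility, so we may take \(s_j=\sum_t\lambda_{t,j}q_{t,j}\).

The *extension complexity* \(\operatorname{xc}(P)\) of a polytope \(P\) is the least number of inequalities describing a polyhedron that has \(P\) as an affine image. It is invariant under affine isomorphisms and does not increase when we pass to a face.

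**Lemma 1.** *Every reduction has size at least \(\operatorname{xc}(\mathcal S)-2n\).*

*Proof.* The polyhedra \(\sigma(\Pi)-\mathbb R^n_+\) and \(\mathcal S-\mathbb R^n_+\) have the same support function, so they are equal. Hence \(\mathcal S=\{s:0\le s\le\sigma(w)\text{ for some }w\in\Pi\}\). ∎

A *slack matrix* of \(P\) lists the slacks of some valid inequalities at some points of \(P\). Its *nonnegative rank* is the least number of nonnegative rank-one matrices that sum to it. If \(\dim P\ge1\), this rank is at most \(\operatorname{xc}(P)\), with equality when all facets and vertices are listed (Yannakakis 1991; see also Fiorini et al. 2015).

We need a version of the standard fooling set bound that tolerates small errors.

**Lemma 2.** *Let \(X\) be a nonnegative \(K\times K\) matrix with positive diagonal. If \(X_{\alpha\beta}X_{\beta\alpha}\le X_{\alpha\alpha}X_{\beta\beta}/K^2\) for all \(\alpha\ne\beta\), then \(X\) has nonnegative rank \(K\).*

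*Proof.* Suppose \(X\) is a sum of fewer than \(K\) nonnegative rank-one matrices. Each diagonal entry receives more than a \(1/K\) share from some summand. Two entries \(\alpha\ne\beta\) receive it from the same summand \(T\). Then
\[
X_{\alpha\beta}X_{\beta\alpha}\ge T_{\alpha\beta}T_{\beta\alpha}=T_{\alpha\alpha}T_{\beta\beta}>X_{\alpha\alpha}X_{\beta\beta}/K^2,
\]
a contradiction. ∎

## 3. A Lower Bound under Stationary Demand

Let \(M\ge\tau\ge2\). A hub has \(M\) inbound and \(M\) outbound legs, all of unit capacity. There is one connecting product for each inbound-outbound pair, and there are \(\tau-1\) local products on each leg. Thus \(n=M^2+2M(\tau-1)\le3M^2\). In every period, each local product is requested with probability \(\lambda\) and each connecting product with probability \(\varepsilon\), where
\[
\lambda=\frac1{4M\tau},\qquad 0<\varepsilon\le\frac1{128M^6\tau^5}.
\]

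**Proposition 1.** *On this instance, every reduction of either ALP has size at least*
\[
(\tau-1)M^2-2n\ \ge\ (\tau-7)\,n/3.
\]
*If \(\tau\to\infty\) and \(M/\tau\to\infty\), the left side is \((1-o(1))\tau n\).*

A connection is limited, in each period, by whichever of its two legs has less inventory. We show that these comparisons cannot share inequalities. The first step is to find local fares that leave a leg indifferent among many inventory paths. The second is to choose paths that single out one connection and one period.

### 3.1. Indifference on a Single Leg

Consider one leg and its local products \(j=1,\dots,\tau-1\) alone:
\[
r_1=1,\qquad r_{t+1}=r_t-\lambda\sum_jq_{t,j},\qquad0\le q_{t,j}\le r_t. \tag{1}
\]
A solution is a *staircase* if \(q_{t,j}=r_t\) for \(j<t\) and \(q_{t,j}=0\) for \(j>t\). The values \(q_{t,t}\) remain free.

**Lemma 3.** *For any weights \(\omega_1,\dots,\omega_\tau\ge0\), there are fares \(f_1\ge\dots\ge f_{\tau-1}\ge0\) and a number \(V\le2\sum_t\omega_t\) such that*
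\[
\lambda\sum_{t,j}f_jq_{t,j}+\sum_t\omega_tr_t\le V
\]
*holds for all solutions of (1), with equality for every staircase.*

*Proof.* Since \(\lambda\tau<1\), the equations
\[
d_t=\omega_t+\lambda\sum_{u\le t}(u-1)d_u,\qquad t=1,\dots,\tau,
\]
can be solved successively and give \(d\ge0\). Put \(V_t=\sum_{u\ge t}d_u\), \(V_{\tau+1}=0\), \(f_j=V_{j+1}\) and \(V=V_1\). Summing the equations gives \(V\le\sum_t\omega_t+\lambda\tau^2V\). As \(\lambda\tau^2\le1/4\), the bound on \(V\) follows.

We have \(\sum_{j<t}(f_j-V_{t+1})=\sum_{u\le t}(u-1)d_u\). Therefore
\[
\begin{aligned}
V_tr_t-V_{t+1}r_{t+1}&=\omega_tr_t+\lambda\sum_{j<t}(f_j-V_{t+1})r_t+\lambda V_{t+1}\sum_jq_{t,j}\\
&\ge\omega_tr_t+\lambda\sum_jf_jq_{t,j}.
\end{aligned}
\]
The inequality holds because \(f_j-V_{t+1}\) is nonnegative for \(j<t\), zero for \(j=t\) and nonpositive for \(j>t\). It is tight for a staircase. Now sum over \(t\). ∎

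Define a reference path by \(\bar r_1=1\) and \(\bar r_{t+1}=(1-(t-\tfrac12)\lambda)\bar r_t\), and let \(\delta=\lambda/4\). For \(t\le\tau\) we have \(\bar r_t\ge1-\lambda\tau^2/2\ge7/8\).

**Lemma 4.** *Every path with \(r_1=1\) and \(r_t\in\{\bar r_t,\bar r_t+\delta\}\) for \(2\le t\le\tau\) belongs to a staircase.*

*Proof.* For \(t<\tau\), the path requires
\[
q_{t,t}=\big[(1-(t-1)\lambda)r_t-r_{t+1}\big]/\lambda.
\]
This equals \(\bar r_t/2\) on the reference path, and the perturbations change it by at most \(\delta/\lambda=1/4\). Hence \(0\le q_{t,t}\le\bar r_t\le r_t\). ∎

### 3.2. The Fooling Set

*Proof of Proposition 1.* We construct one valid inequality and one point for each pair \(\alpha=(e,u)\), where \(e\) is a connection and \(2\le u\le\tau\). There are \(K=(\tau-1)M^2\) such pairs.

*The inequalities.* Let \(i(t)\) be the inbound leg of \(e\) for \(t<u\), and its outbound leg for \(t\ge u\). Apply Lemma 3 to each leg \(i\) of \(e\), with \(\omega_t=1\) if \(i(t)=i\) and \(\omega_t=0\) otherwise. This gives local fares on the two legs, and two constants whose sum is \(U_\alpha\le2\tau\). Give \(e\) the fare \(1/\varepsilon\) and all remaining products the fare zero. Call this fare vector \(f^\alpha\).

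For any \(q\), let \(s(q)\) be its sales vector, and let \(r^0\) be the inventories computed from local sales only. If \(q\) is feasible, then \(r^0\ge r\). So the local variables satisfy (1) with \(r^0\), and \(q_{t,e}\le r^0_{t,i(t)}\). Lemma 3 now shows that \(f^\alpha\cdot s\le U_\alpha\) is valid for \(\mathcal S\).

*The points.* For \(\beta=(e',u')\), use Lemma 4 to choose a staircase on every leg. All paths \(r^0\) equal \(\bar r\), except in period \(u'\). In that period we raise by \(\delta\) the outbound leg of \(e'\) and every inbound leg other than that of \(e'\). For each connection and period, set \(q\) equal to the smaller of its two values of \(r^0\). Call the result \(q^\beta\).

The vector \(q^\beta\) ignores the capacity used by connections, which is at most \(\zeta=\varepsilon M\tau\) on any leg. Each capacity constraint says that \(q_{t,j}\) plus the earlier sales on a leg is at most 1. Hence \((1-\zeta)q^\beta\) is feasible.

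*The slacks.* Lemma 3 is tight for staircases, so
\[
U_\alpha-f^\alpha\cdot s(q^\beta)=\sum_t\big(r^0_{t,i(t)}-q^\beta_{t,e}\big)=\delta F_{\alpha\beta},\qquad F_{\alpha\beta}\in\{0,1\}.
\]
Only \(t=u'\) can contribute to the sum. In that period, \(e'\) is the only connection whose outbound leg has more inventory than its inbound leg. It follows that \(F_{\alpha\alpha}=1\), and that
\[
F_{\alpha\beta}=0\quad\text{if }e\ne e'\text{ and }u'\ge u,\qquad\text{or if }e=e'\text{ and }u'<u.
\]
For distinct pairs, one of these cases applies to \((\alpha,\beta)\) or to \((\beta,\alpha)\). Thus \(F_{\alpha\beta}F_{\beta\alpha}=0\) whenever \(\alpha\ne\beta\).

At the feasible points \((1-\zeta)s(q^\beta)\), the slack matrix is
\[
X_{\alpha\beta}=\delta'F_{\alpha\beta}+\zeta U_\alpha,\qquad\delta'=(1-\zeta)\delta\ge\delta/2.
\]
Our choice of \(\varepsilon\) gives \(\zeta U_\alpha\le2\varepsilon M\tau^2\le\delta'/(2K^2)\). For \(\alpha\ne\beta\), therefore,
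\[
X_{\alpha\beta}X_{\beta\alpha}\le\frac{\delta'}{2K^2}\cdot2\delta'\le\frac{X_{\alpha\alpha}X_{\beta\beta}}{K^2}.
\]
Lemma 2 gives \(\operatorname{xc}(\mathcal S)\ge K\), and Lemma 1 gives the result. ∎

## 4. Lower Bounds for Longer Horizons

Proposition 1 requires \(\tau\le\sqrt n\). This section reaches longer horizons by letting demand vary over time.

### 4.1. Horizons Proportional to the Number of Products

**Proposition 2.** *For all \(M\ge\tau\ge2\), there is an instance with \(\tau\) periods, \(n=2M+\tau-1\) products, unit capacities, at most two legs per itinerary and time-varying demand on which every reduction of either ALP has size at least \((\tau-7)n/3\).*

*Proof.* There are \(M\) feeder legs and one trunk leg. Connection \(e\) uses feeder \(e\) and the trunk, and is requested with probability \(\varepsilon\) in every period. Each feeder has one local product, requested only in period 1. For each \(t<\tau\), the trunk has a local product requested only in period \(t\). Every local request has probability \(\lambda=1/(2M+2)\).

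Define \(r^0\) as before. For \(\alpha=(e,u)\) with \(2\le u\le\tau\), take the valid inequality
\[
s_e/\varepsilon\le\sum_{t\le u}r^0_{t,\text{feeder }e}+\sum_{t>u}r^0_{t,\text{trunk}}.
\]
Its right side is affine in \(s\), because each local product is requested in only one period.

For \(\beta=(e',u')\), fully open the local products of all feeders except \(e'\), and the trunk product of period \(u'-1\). Close the other local products. Open each connection to the smaller of its two values of \(r^0\). Then feeder \(e'\) stays at 1, the other feeders are at \(1-\lambda\) from period 2, and the trunk is at \(1-\lambda\) from period \(u'\).

The slack is \(\lambda\) if \(\alpha=\beta\). It is zero if \(e\ne e'\) and \(u'\le u\), or if \(e=e'\) and \(u'>u\). As before, scaling by \(1-\varepsilon M\tau\) makes the points feasible, and the resulting change in the slacks tends to zero with \(\varepsilon\). For small \(\varepsilon\), Lemma 2 gives \(\operatorname{xc}(\mathcal S)\ge(\tau-1)M\ge(\tau-1)n/3\). Apply Lemma 1. ∎

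### 4.2. Horizons Much Longer than the Number of Products

**Proposition 3.** *Fix \(\gamma\in(0,1)\). For all sufficiently large \(\tau\) and all \(n\ge\tau^\gamma\), there is an instance with \(\tau\) periods, at most \(n\) products, unit capacities, at most two legs per itinerary and time-varying demand on which every reduction of either ALP has size at least \(n\tau^{1-\gamma}\).*

The proof rests on the next lemma, which shows that a small network can test a new linear inequality in every period.

**Lemma 5.** *Let \(P\) be a polytope of dimension less than \(d\) with at most \(N\) facets, and let \(0<\mu\le1\). There is a unit-capacity instance with \(2d+2\) products, \(N+3\) periods and at most two legs per itinerary whose sales polytope has a face affinely isomorphic to \(P\). Its request probabilities sum to at most \(\mu\) in each period.*

*Proof.* Placing \(P\) inside a simplex, we may assume
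\[
P=\Big\{x\in\mathbb R^d_+:\ \sum_vx_v=1,\quad B_\ell\cdot x\le0\ \ (\ell=2,\dots,N+1)\Big\},\qquad|B_{\ell v}|\le1.
\]
Put \(L=N+2\), \(B_0=B_1=B_L=0\) and \(\lambda=\mu/d\). For a small \(\theta>0\) and \(\ell=0,\dots,L\), define
\[
C_{\ell v}=\theta(3\ell+B_{\ell v}),\qquad D_\ell=(1-\lambda)\sum_vC_{\ell v}+\tfrac32\theta\lambda\ell.
\]
Both sequences start at zero and increase strictly in \(\ell\).

The network has a trunk and feeders \(0,1,\dots,d\). Each feeder has one local product and one connection with the trunk. In period 1, the local products of feeders \(1,\dots,d\) are each requested with probability \(\lambda\). We call period \(\ell+1\) *step* \(\ell\), for \(\ell=1,\dots,L\). Its request probabilities are:

- \((C_{\ell v}-C_{\ell-1,v})/(1-C_{\ell-1,v})\) for connection \(v\ge1\);
- \((D_\ell-D_{\ell-1})/(1-D_{\ell-1}-\theta(\ell-1))\) for the local product of feeder 0;
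- \(\theta/(1-D_{\ell-1}-\theta(\ell-1))\) for connection 0.

Choose \(\theta\) so small that these are positive and sum to less than \(\mu\), and that \(D_L+\theta L\le\lambda/2\).

For \(v\ge1\), write the inventory of feeder \(v\) after period 1 as \(1-\lambda+\lambda x_v/2\). Then \(x_v\in[0,2]\), and \(x_v\) is an affine function of the sales vector. Call a product *fully open* if its \(q\) equals the inventory of its feeder.

The sales of connection \(v\ge1\) are at most \(C_{Lv}(1-\lambda+\lambda x_v/2)\). Equality holds exactly when it is fully open in every step. Likewise, total sales on feeder 0 are at most \(D_L+\theta L\), with equality exactly when both of its products are fully open in every step. Let \(\mathcal F\) be the face on which all these inequalities are tight.

On \(\mathcal F\), the inventory of feeder 0 minus that of the trunk after step \(\ell\) is
\[
\sum_vC_{\ell v}\Big(1-\lambda+\frac{\lambda x_v}2\Big)-D_\ell=\frac{\theta\lambda}2\Big[3\ell\Big(\sum_vx_v-1\Big)+B_\ell\cdot x\Big]. \tag{2}
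\]
Connection 0 is fully open in the next step, so (2) is nonpositive for \(\ell<L\). The case \(\ell=1\) gives \(\sum_vx_v\le1\). On the face of \(\mathcal F\) where \(\sum_vx_v=1\), the other cases give \(x\in P\).

Conversely, let \(x\in P\), and open all products fully in every step. By (2), the trunk always has at least as much inventory as feeder 0. Feeder 0 has at least \(1-\lambda/2\), and the other feeders have at most \(1-\lambda/2\). The solution is therefore feasible. Its sales vector is an injective affine function of \(x\). ∎

*Proof of Proposition 3.* Kwan et al. (2022, Theorem 1.4, in polar form) prove that for every \(N\) there is a polytope with at most \(N\) facets, dimension \(N^{o(1)}\) and extension complexity \(N^{1-o(1)}\). Take such a polytope \(P_0\) with at most \(\tau-4\) facets, and let \(P\) be a pyramid over it. Put \(d=\dim P+1=\tau^{o(1)}\) and \(\kappa=\lfloor n/(2d+2)\rfloor\). For large \(\tau\) we have \(\kappa\ge n/(4d+4)\).

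Apply Lemma 5 with \(N=\tau-3\) and \(\mu=1/\kappa\), and run \(\kappa\) disjoint copies over the same horizon. The sales polytope has a face isomorphic to \(P^\kappa\).

We now use the additivity of extension complexity for pyramids (Tiwary et al. 2017), which is immediate in the form we need. Take the points of \(P^\kappa\) that have a base vertex in one factor and the apex in all others. Take the inequalities of the facets through the apex in each factor. The slack matrix is block diagonal, and each of its \(\kappa\) blocks is a full slack matrix of \(P_0\). By Lemma 1, every reduction has size at least \(\kappa\operatorname{xc}(P_0)-2n\ge n\tau^{1-o(1)}\). ∎

The bounds on \(\operatorname{xc}(\mathcal S)\) in Sections 3 and 4 extend to any capacities \(c_i\ge1\), at the cost of \(m\) more products and \(\sum_i(c_i-1)\) more periods. For each leg \(i\), begin with \(c_i-1\) periods in which a new local product is requested with probability one. Consider the face where all these requests are accepted. In (D2), each leg is left with \(r=1\). In (D-R), each leg is left with \(\sum_ky_k=1\), the vector \(y=(1,0,\dots,0)\) is attainable, and \(q\le\sum_ky_k\) always holds. In both cases the face is a copy of the unit-capacity sales polytope.

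## 5. The Separable Piecewise Linear Approximation on Two Legs

We now show that (D-R) can express an arbitrary linear system. Consider systems of the form
\[
P=\Big\{x\in\mathbb R^d_+:\ \sum_vx_v=1,\quad Bx=b\Big\},\qquad B\in[0,1]^{L\times d},\quad b\in[0,1]^L. \tag{3}
\]
Let \(N\) be \(d+L\) plus the number of nonzeros of \(B\).

This form is general. By using scaled slacks as coordinates, any nonempty polytope can be written as \(\{x\in[0,1/d']^{d'}:A'x=b'\}\). Add variables \(\bar x_v\ge0\) with \(x_v+\bar x_v=1/d'\), use them to remove negative coefficients, and scale the rows. This last conversion adds only \(O(d')\) rows, columns and nonzeros.

**Proposition 4.** *For every system (3), there are an instance, fares and a number \(Z^*\) with the following properties.*

1. *There are two legs, five products and at most \(8N+4\) periods. The itineraries are \(\{2\}\) and \(\{1,2\}\), the capacities are at most \(\tau/2\), and demand varies over time.*
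2. *Only one product can be requested in each period \(t\). Write \(q_t\) for its acceptance probability.*
3. *The value of (D-R) is at most \(Z^*\), with equality if and only if \(P\ne\emptyset\). In that case, the optimal vectors \((q_t)\) form a polytope affinely isomorphic to \(P\).*

Leg 2 generates the variables one at a time. It encodes a multiple of the current variable in the acceptance probability of a connecting request. Leg 1 adds up these multiples, using a separate block of inventory levels for each row. After giving the construction, we show that a solution of value \(Z^*\) yields a point of \(P\), and then prove the converse.

### 5.1. Inventory Dynamics

Fix a leg and drop its index. Let \(\lambda_t\) be the request probability in period \(t\), and put
\[
W_t(k)=\sum_{l\le k}y_{t,l},\qquad T_t(k)=\sum_{l>k}y_{t,l}.
\]
In a period whose product uses the leg, (D-R) gives, for \(k\ge0\),
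\[
W_{t+1}(k)=W_t(k)-\lambda_t(q_t-z_{t,k+1}),\qquad T_{t+1}(k)=T_t(k)-\lambda_tz_{t,k+1}. \tag{4}
\]
Since \(0\le z_{t,k+1}\le\min\{q_t,y_{t,k+1}\}\), we obtain
\[
W_{t+1}(k)\le\min\big\{W_t(k),\ (1-\lambda_t)W_t(k)+\lambda_tW_t(k+1)-\lambda_tq_t\big\}. \tag{5}
\]

The *threshold rule* \(z_{t,k}=\min\{q_t,y_{t,k}\}\) attains equality in (5). It also gives \(y_{t,k+1}\le y_{t+1,k}\le y_{t,k}\). It therefore satisfies all constraints of the leg, provided that \(q_t\le y_{t,1}\).

### 5.2. Construction

Let \(J_\ell\) be the support of row \(\ell\) of \(B\). We will add a row 0 with support \(J_0=\{1,\dots,d\}\). Put
\[
K=\sum_{\ell=0}^L(|J_\ell|+1)=N+1.
\]
Let \(\beta\) be the minimum of \(1/2\) and the nonzero entries of \(B\), and choose \(0<\rho\le\beta/(16dK)\). Define
\[
\eta_k=\Pr\{\mathrm{Bin}(K,\rho)\ge k\},\qquad k=1,\dots,K.
\]
Then \(\sum_k\eta_k=K\rho\le1/32\). Also \(\eta_{k+1}\le K\rho\,\eta_k\), by a union bound over the trials after the \(k\)th success.

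Split \(\eta_1,\dots,\eta_K\) into consecutive blocks of sizes \(|J_0|+1,\dots,|J_L|+1\). Let \(Y_\ell\) be the sum of block \(\ell\). The decay of \(\eta\) gives \(\sum_{\ell\ge1}Y_\ell\le Y_0/2\).

Put \(\chi_\ell=Y_\ell/(4d)\) and \(\pi_\ell=(L+1-\ell)/(L+1)\). Scale the rows and define row 0 by
\[
\begin{aligned}
w_{\ell v}&=\chi_\ell B_{\ell v},& g_\ell&=\chi_\ell b_\ell\qquad(\ell\ge1),\\
w_{0v}&=\chi_0-\sum_{\ell\ge1}\pi_\ell w_{\ell v},& g_0&=\chi_0-\sum_{\ell\ge1}\pi_\ell g_\ell.
\end{aligned}
\]
For every \(\ell\), we have \(0\le g_\ell\le\chi_\ell\) and \(\beta\chi_\ell\le w_{\ell v}\le\chi_\ell\) for \(v\in J_\ell\). Moreover,
\[
\sum_{\ell=0}^L\pi_\ell(w_\ell\cdot x-g_\ell)=\chi_0\Big(\sum_vx_v-1\Big). \tag{6}
\]
Hence \(P=\{x\ge0:w_\ell\cdot x=g_\ell,\ \ell=0,\dots,L\}\). Finally, let
\[
p_{\ell v}=\frac{w_{\ell v}}{1-\sum_{\ell'<\ell}w_{\ell'v}},\qquad\varphi_\ell=Y_\ell+\frac{g_\ell}2-\sum_v\Big(p_{\ell v}-\frac{w_{\ell v}}4\Big).
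\]
Then \(w_{\ell v}\le p_{\ell v}\le2w_{\ell v}\) and \(Y_\ell/2\le\varphi_\ell\le2Y_\ell<1\). Writing \(\xi_v=\frac14+\frac{x_v}2\), we have the identity
\[
\varphi_\ell+\sum_v(p_{\ell v}-w_{\ell v}\xi_v)=Y_\ell-\tfrac12(w_\ell\cdot x-g_\ell). \tag{7}
\]

Each of the two itineraries has a *premium* product with fare \(2G\) and a *standard* product with fare \(G\). The local itinerary also has a *discount* product with fare \(G-1\). The large number \(G\) is fixed in Section 5.3. Standard and discount requests always have probability one, and we call their periods *sure*.

The horizon consists of the following rounds, in order.

- **Loading rounds.** There are \(K\) of these. Each has a connecting premium request with probability \(1-\rho\), followed by a local standard request.
- **Constant rounds.** For each \(\ell=0,\dots,L\), there is a local premium request with probability \(1-\varphi_\ell\), followed by a connecting standard request with *label* \(\ell\).
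- **Variable rounds.** For each \(v\), the round has four parts:
  1. a local premium request with probability \(1/2\);
  2. a *pair*, consisting of a local premium request with probability \(1/2\) and a discount request;
  3. for each \(\ell\) with \(v\in J_\ell\), in increasing order, a *pair* consisting of a local premium request with probability \(1-p_{\ell v}\) and a connecting standard request with label \(\ell\);
  4. a local standard request.

Every round has equally many premium and sure periods, and \(\tau=4K+4d\le8N+4\). Set \(c_1=K\) and \(c_2=\tau/2\).

Given a solution, let \(\xi_v\) be the acceptance probability of the discount request in round \(v\), and put \(x_v=2\xi_v-\frac12\). Let \(q_{\ell v}\) be the acceptance probability of the request labeled \(\ell\) in that round, with \(q_{\ell v}=0\) for \(v\notin J_\ell\). The objective equals
\[
G\,H(q)-\frac d4-\frac12\sum_vx_v,\qquad\text{where }H(q)=\sum_t\lambda_tq_t+\sum_{t\text{ premium}}\lambda_tq_t. \tag{8}
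\]
All products use leg 2, so \(H(q)\le U:=c_2+\sum_{t\text{ premium}}\lambda_t\). Call a feasible solution *full* if \(H(q)=U\). This means that leg 2 sells out and that \(q_t=1\) in every premium period. Set \(Z^*=GU-\frac d4-\frac12\).

### 5.3. Equivalence

**Lemma 6.** *Every full solution has \(x\ge0\) and \(\sum_vx_v\ge1\). If \(\sum_vx_v=1\), then \(x\in P\), \(q_{\ell v}=p_{\ell v}-w_{\ell v}\xi_v\), and \(q\) is a fixed affine function of \(x\).*

*Proof.* We begin with leg 2. Let \(h_t\) and \(e_t\) be the numbers of premium and sure periods among \(t,\dots,\tau\). We claim that
\[
W_t(h_t)=h_t,\qquad T_t(e_t)=0. \tag{9}
\]
This holds at \(\tau+1\) because the leg sells out. Assume it at \(t+1\), and write \(h=h_{t+1}\) and \(e=e_{t+1}\).

- If \(t\) is sure, (4) gives \(W_t(h)\ge W_{t+1}(h)=h\) and \(T_t(e+1)\le T_{t+1}(e)=0\).
- If \(t\) is premium, (4) gives \((1-\lambda_t)T_t(e)\le T_{t+1}(e)=0\). It also gives \(h=W_t(h)-\lambda_t(1-z_{t,h+1})\), which forces \(W_t(h)=h\) and \(y_{t,h+1}=1\).

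This proves (9).

Let \(a_t=T_t(h_t)\), which equals \(T_t(0)-h_t\) by (9). Between rounds \(h_t=e_t\), so \(a_t=0\). A premium request with probability \(1-p\) raises \(a\) by \(p\), and a sure request lowers it by \(q_t\). The last \(q_t\) of each round is thus an affine function of the earlier ones. It equals \(\rho\) in a loading round and \(\varphi_\ell\) in a constant round.

Suppose a pair starts in period \(t\), with premium probability \(1-p\). Then \(e_{t+2}=h_t\), and (4) gives
\[
0=T_{t+2}(h_t)\ge T_{t+1}(h_t)-q_{t+1}\ge pa_t-q_{t+1}.
\]
Hence \(q_{t+1}\ge pa_t\), or equivalently \(1-a_{t+2}\ge(1-p)(1-a_t)\).

In the first pair of round \(v\), we have \(a_t=p=1/2\). So \(\xi_v\ge1/4\), which means \(x_v\ge0\), and the pair leaves \(1-a=\xi_v\). After the pairs with labels up to \(\ell\),
\[
\xi_v+\sum_{\ell'\le\ell}(q_{\ell'v}-p_{\ell'v})=1-a\ge\xi_v\prod_{\ell'\le\ell}(1-p_{\ell'v})=\xi_v\Big(1-\sum_{\ell'\le\ell}w_{\ell'v}\Big).
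\]
That is,
\[
\sum_{\ell'\le\ell}q_{\ell'v}\ge\sum_{\ell'\le\ell}(p_{\ell'v}-w_{\ell'v}\xi_v). \tag{10}
\]

Now consider leg 1. During loading, let the random variable \(X_t\) be \(K\) minus the number of connecting requests that have arrived before period \(t\). Induction with the second bound in (5) gives \(W_t(k)\le\mathbb E\min\{X_t,k\}\). After loading, therefore, \(W(k)\le\eta_1+\dots+\eta_k\).

Let \(S\) be a set of labeled periods. In each later period \(t\) that uses leg 1, apply (5) with \(k\) equal to the number of periods of \(S\) after \(t\). Use the second bound if \(t\in S\) and the first otherwise. Telescoping gives \(\sum_{t\in S}q_t\le\eta_1+\dots+\eta_{|S|}\). Taking all periods with labels up to \(\ell\), we get
\[
\sum_{\ell'\le\ell}\Big(\varphi_{\ell'}+\sum_vq_{\ell'v}\Big)\le\sum_{\ell'\le\ell}Y_{\ell'}. \tag{11}
\]

Together, (7), (10) and (11) imply
\[
\sum_{\ell'\le\ell}(w_{\ell'}\cdot x-g_{\ell'})\ge0,\qquad\ell=0,\dots,L.
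\]
By (6), the average of these \(L+1\) sums is \(\chi_0(\sum_vx_v-1)\). Hence \(\sum_vx_v\ge1\). In case of equality, all the sums vanish, so \(x\in P\). Every inequality (10) is then tight, which determines the \(q_{\ell v}\) and hence all of \(q\). ∎

**Lemma 7.** *Every \(x\in P\) arises from a full solution.*

*Proof.* Define \(q\) from \(x\) as in Lemma 6, and note that \(\xi_v\in[\frac14,\frac34]\). Use the threshold rule on both legs. We must check that \(0\le q_t\le y_{t,1}\) whenever a leg is used.

On leg 2, suppose \(y=(1^h,a)\), where \(1^h\) denotes \(h\) ones, \(h\) is the number of premium periods left, and trailing zeros are omitted. This holds initially with \(a=0\). Before a premium period \(h\ge1\), so \(q_t=1\) is allowed. If the request has probability \(1-p\), the new vector is
\[
\big(1^{h-1},\ p+(1-p)a,\ pa\big).
\]
A sure request whose \(q_t\) lies between the last two entries is allowed, and replaces them by the single entry \(p+a-q_t\). This covers the following cases:

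- in loading and constant rounds, \(a=0\) and \(q_t=p\);
- in the first pair of a variable round, the two entries are \(3/4\) and \(1/4\), and \(q_t=\xi_v\);
- in later pairs, \(a=1-\xi_v(1-\sum_{\ell'<\ell}w_{\ell'v})\) and \(q_{\ell v}=p_{\ell v}a\).

The last request of a variable round has \(q_t=a\). It is allowed and leaves \(y=(1^h)\). So leg 2 is feasible and sells out.

On leg 1, we have \(y_{t,1}=1\) before each of the \(K\) loading requests, and \(y=\eta\) afterwards. By (7), the acceptance probabilities with label \(\ell\) sum to \(Y_\ell\). Each is at least \(K\rho Y_\ell\), because \(\varphi_\ell\ge Y_\ell/2\) and
\[
q_{\ell v}\ge w_{\ell v}/4\ge\beta Y_\ell/(16d)\qquad(v\in J_\ell).
\]
Block \(\ell\) of \(\eta\) has the same length and the same sum, and all its entries but the first are at most \(K\rho Y_\ell\). Comparing complements shows that any \(k\) probabilities with label \(\ell\) sum to at most the first \(k\) entries of the block. Adding over labels shows that any \(k\) labeled probabilities sum to at most \(W(k)\).

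This property persists for the remaining requests, by a standard majorization step (see Marshall et al. 2011). The case \(k=1\) allows the next request. After it, \(W_{t+1}(k)=\min\{W_t(k),W_t(k+1)-q_t\}\), and any \(k\) of the remaining probabilities sum to at most each of these two terms. So leg 1 is feasible. ∎

*Proof of Proposition 4.* The feasible region of (D-R) is a polytope that does not depend on \(G\). Choose \(G\ge1\) so that \(G(U-H(q))\ge d\) at every vertex that is not full. By (8), those vertices have value less than \(Z^*\). By Lemma 6, full solutions have value at most \(Z^*\).

A feasible solution therefore has value \(Z^*\) exactly when it is full and \(\sum_vx_v=1\). By Lemmas 6 and 7, the map \(q\mapsto x\) is an affine bijection from the acceptance vectors of these solutions onto \(P\). ∎

### 5.4. Computational Consequences

**Corollary 1.** *Consider rational instances with two legs, five products, capacities at most \(\tau\) and time-varying demand. Deciding whether the value of (D-R) reaches a given number is P-complete under NC reductions. If it can be decided in \(\mathcal T(\tau)\) arithmetic operations, with \(\mathcal T\) nondecreasing, then so can the feasibility of an integer system \(A'x=b'\), \(x\ge0\), in \(\mathcal T(O(N))+O(N)\) operations, where \(N\) counts its rows, columns and nonzeros.*

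*Proof.* Membership in P holds because (D-R) has polynomial size. Feasibility of linear systems is P-complete (see Greenlaw et al. 1995).

By Cramer's rule, a feasible system has a solution whose coordinates are at most \(\prod_\ell(1+|b'_\ell|+\sum_v|A'_{\ell v}|)\). Rescale and convert it to the form (3). If a negative right-hand side appears, the system is infeasible, and we substitute a fixed infeasible system.

Let \(Q\) be a common denominator of \(B\) and \(b\), and take \(1/\rho=32dKQ\). The numbers \(Y_\ell\), \(w_{\ell v}\) and \(g_\ell\) have the common denominator \(4d(L+1)Q\rho^{-K}\). Multiplying it by 4 and by the denominators of the nonzero \(p_{\ell v}\) gives a common denominator \(D\) of all request probabilities.

Let \(\nu\) be the number of variables of (D-R). Each constraint has at most four nonzero coefficients, all at most 1 in absolute value. By Hadamard's inequality, the coordinates of a vertex have a common denominator of at most \((2D)^\nu\). So \(G=d(2D)^{\nu+1}\) suffices.

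All these numbers have polynomial length and are obtained in \(O(N)\) arithmetic operations. They are also given by a bounded number of layers of iterated sums, iterated products and quotients, so they can be computed in NC. ∎

For comparison, the exact dynamic program on these instances takes \(O(\tau^3)\) arithmetic operations. An equally fast algorithm for its piecewise linear approximation would decide general linear systems in \(O(N^3)\) operations, whatever the size of their coefficients. Strongly polynomial algorithms for linear programming are now known, but the bounds we are aware of have much larger exponents (see arXiv:2612.15390).

The two-leg network also settles the question for all other networks.

**Corollary 2.** *Fix a set of distinct itineraries, each of which may carry several products. If they are pairwise disjoint, the piecewise linear ALP is exact and its value is a sum of single-leg dynamic programming values. Otherwise, parts 2 and 3 of Proposition 4 and the hardness statements of Corollary 1 hold on these itineraries.*

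*Proof.* In the disjoint case, take the single-leg value function of each itinerary on a leg of least capacity. The sum of these functions is separable and feasible for the ALP. Running the single-leg policies side by side attains its value.

Otherwise, there are itineraries \(I\) and \(I'\) such that \(I\setminus I'\) and \(I\cap I'\) are both nonempty. Choose leg 1 in the first set and leg 2 in the second. Use \(I\) for the connecting products and \(I'\) for the local ones, and give all other legs capacity \(\tau\). Under the threshold rule those legs have \(y_{t,1}=1\) for all \(t\le\tau\), so they do not restrict \(q\). ∎

## 6. Summary and Future Directions

The reductions of Tong and Topaloglu (2014) and Vossen and Zhang (2015a) leave little room for exact improvement under independent demand. For bounded capacities and itinerary lengths, their size has the optimal worst-case order among formulations with fare-independent constraints, for horizons up to a constant fraction of the number of products. For polynomially longer horizons, it is optimal up to a factor \(\tau^{o(1)}\). With unrestricted capacities and time-varying demand, the piecewise linear program contains all of linear programming as soon as two distinct itineraries share a leg.

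One factor in the size remains open. The program (D-R) also grows linearly with the capacities, and we have not shown that this factor is necessary on top of \(\tau n\).

Our results concern exact solution in the worst case. Proposition 1 uses rare connecting requests with high fares, and Proposition 4 uses exponentially small probabilities and exponentially large fares. They do not exclude small programs that approximate the ALP bounds to a fixed accuracy. It would also be interesting to know whether Propositions 3 and 4 have analogues under stationary demand.
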